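# Combinatorial Multi-Armed Bandits with Fairness Constraints and Arbitrary Objectives: A Classification of Regret Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

In a fair combinatorial multi-armed bandit (MAB), a learner pulls $m$ of $N$ arms in each of $T$ rounds, respects a quota for every arm, and is judged by a nonlinear function of its average outcome. General regret guarantees for this problem assume that the function is concave. In this paper, we remove that assumption and determine the minimax regret of every Lipschitz objective, up to logarithmic factors and constants that depend on the objective. Without quotas there are exactly three cases. The regret is zero for constant objectives, $\sqrt{mNT}$ for all other quasi-concave objectives, and
$$\sqrt{mNT}+(mN)^{1/3}T^{2/3}+mT^{2/3}$$
for every remaining objective. We also determine the rate under uniform lower and upper quotas of moderate size. It shows that fairness can replace concavity and restore $\sqrt T$ regret. Finally, for arbitrary action sets, we characterize the constraints under which every objective admits $\sqrt T$ regret. For a common minimum selection fraction $\xi$ and $m<N$, this happens exactly when $\xi>(m-1)/(N-1)$.

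## 1. Introduction

The combinatorial MAB is a standard model for repeated selection under uncertainty, with uses in wireless scheduling, advertising and federated learning. In these applications each participant is typically owed a share of the selections. In addition, the value of the system is often a nonlinear function of what it has delivered over the whole horizon. Chen et al. (2025) combine the two features and give an $\widetilde O(\sqrt{mNT})$ regret bound for a concave function of the average reward.

However, many objectives are not concave. The utility of real-time traffic is S-shaped, energy efficiency is a ratio, and a service may pay off only beyond a certain scale. Such objectives create a new difficulty. Two allocations can both be good while their mixtures are bad. A learner that hesitates between them builds up exactly such a mixture, and its pulls cannot be undone.

In this paper, we ask which objectives can be learned, at what rate, and how fairness changes the answer. Fairness matters because a pull that must eventually be made can be made early, when its information is most useful. Our contributions are as follows.

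- **We classify all Lipschitz objectives (Theorem 1).** Without quotas, quasi-concavity is exactly the boundary between $\sqrt T$ and $T^{2/3}$ regret. There is no intermediate exponent. Our upper and lower bounds match in $N$, $m$, $T$ and the quota parameters, up to logarithmic factors.
- **We give an algorithm that commits to a target outcome before it knows which arms will deliver it.** It estimates the set of reachable outcomes from a multilevel subsample of the arms. At $m=\sqrt N$, its coefficient of $T^{2/3}$ is $N^{1/2}$, whereas exploring all arms equally gives $N^{2/3}$.
- **We classify the constraints (Theorem 2).** For any action set and any convex fairness requirement, a geometric condition decides whether all objectives admit $\sqrt T$ regret. Our upper bounds also extend to knapsack constraints, without a Slater condition.

## 2. Related Work

Minimum selection fractions were studied for linear rewards by Li et al. (2019) and Patil et al. (2021). Celis et al. (2019) consider two-sided exposure limits. Chen et al. (2016) allow nonlinear rewards within a round, but these still add over time.

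Agrawal and Devanur (2014) introduce bandits with a concave function of the average outcome vector. Later work treats curvature (Berthet & Perchet, 2017), contexts (Do et al., 2023) and welfare functions (Pardeshi et al., 2026). All of these assume concavity. Our steering phase is the optimistic algorithm of Agrawal and Devanur with a fairness safeguard.

The closest results beyond concavity concern risk criteria with one pull per round. For the empirical mean-variance criterion, Sani et al. (2012) give an explore-then-commit bound of order $T^{2/3}$, and Vakili and Zhao (2016) prove a lower bound of that order. Cassel et al. (2018) obtain instance-dependent bounds for a class of quasi-convex criteria. We know of no earlier classification of objectives. Our result is similar in spirit to the classifications of partial monitoring (Bartók et al., 2014) and feedback graphs (Alon et al., 2015), where the loss is additive and the feedback varies.

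Our estimator uses the telescoping idea of multilevel Monte Carlo (Giles, 2008; Giles & Haji-Ali, 2019). Wang et al. (2022) study the related task of estimating functionals of a population of arms. Our lower bound uses the moment-matching method of Lepski et al. (1999) and Cai and Low (2011).

## 3. System Model

There are $N$ arms and a known horizon $T$. Let $\mathcal K$ be a compact convex subset of the Euclidean unit ball of $\mathbb R^d$ with nonempty interior. Each pull of arm $i$ reveals an independent outcome in $\mathcal K$, drawn from an unknown law with mean $v_i$.

In round $t$ the algorithm pulls exactly $m$ distinct arms. Let $Y_i(t)$ indicate a pull of arm $i$, let $Z_i(t)$ be its outcome, and put $n_i(t)=\sum_{s\le t}Y_i(s)$. The average outcome is
$$\bar y=\frac1{mT}\sum_{t=1}^T\sum_{i=1}^N Y_i(t)Z_i(t).$$

An algorithm is *fair* if it always ends with
$$q\le n_i(T)\le u\quad\text{for all }i,\qquad q=\xi T,\quad u=(1-\zeta)T, \tag{1}$$
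where $q$ and $u$ are integers. Setting $\zeta=0$ leaves only lower quotas, and $\xi=\zeta=0$ removes the constraints. Until Section 6 we assume
$$N\ge16m,\qquad mT\ge N,\qquad 0\le N\xi/m\le\tfrac18,\qquad 0\le\zeta\le\tfrac18. \tag{2}$$
For $m=1$ we also take $\zeta\ge(N-1)\xi$. This loses nothing, since the lower quotas already imply that upper quota.

### 3.1 Characterizing the Fair Schedules

The fair allocations and the *reachable set* are
$$P=\Big\{x\in[\xi,1-\zeta]^N:\sum_i x_i=m\Big\},\qquad \mathcal Y=\Big\{\frac1m\sum_i x_iv_i:x\in P\Big\}.$$
Put $w=1-\zeta-\xi\ge3/4$ and $k=(m-N\xi)/w\in[7m/8,4m/3]$. Then $P$ consists of the points $\xi\mathbf 1+wz$ with $z\in[0,1]^N$ and $\sum_i z_i=k$.

For a unit vector $\theta$, let $H(\theta,c)=\frac1m\sum_i(\langle\theta,v_i\rangle-c)_+$. By linear programming duality, the support function of $\mathcal Y$ is
$$h(\theta)=\xi\Big(H(\theta,-1)-\frac Nm\Big)+w\min_{c\in\mathbb R}\Big\{\frac{kc}m+H(\theta,c)\Big\}, \tag{3}$$
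and the minimum is attained in $[-1,1]$.

**Lemma 1.** *(a) Any integer vector in $[0,t]^N$ with sum $mt$ is the count vector of a schedule of $t$ rounds.*

*(b) Suppose that $\tau$ rounds remain, and that $n_i\le u$ and $q-n_i\le m\tau/N$ for all $i$. Then the schedule can be completed so that (1) holds.*

*Proof.* For (a), list the pulls arm by arm and assign the $p$-th pull to round $p \bmod t$ (McNaughton, 1959).

For (b), we need integers in the nonempty intervals $[(q-n_i)_+,\min\{\tau,u-n_i\}]$ with sum $m\tau$. The lower endpoints sum to at most $m\tau$. At least $14m$ arms have $n_i\le T/2$, and each of their upper endpoints is at least $3\tau/8$. Such integers therefore exist, and (a) applies. □

### 3.2 Objective and Performance Metrics

The objective is a known $L$-Lipschitz function $f:\mathcal K\to\mathbb R$. It is *quasi-concave* if every set $\{f\ge\lambda\}$ is convex. The regret is
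$$\mathrm{Reg}_T=mT\Big(\max_{y\in\mathcal Y}f(y)-\mathbb E f(\bar y)\Big).$$
For linear $f$, this is the usual cumulative regret. The *minimax regret* $\mathcal R(f)$ is its infimum over fair algorithms of its supremum over outcome laws on $\mathcal K$.

Let $A=1+N/m^2$ and $\rho=\min\{\zeta,N\xi/m\}$. With the convention $1/0=\infty$, define
$$\epsilon_0=\sqrt{\frac N{mT}},\qquad 
\epsilon_1=\min\Big\{\Big(\frac N{m^2T}\Big)^{1/3},\frac1{\sqrt{\xi T}}\Big\},\qquad 
\epsilon_2=\min\Big\{\Big(\frac AT\Big)^{1/3},\sqrt{\frac A{\rho T}}\Big\},$$
and $\epsilon_*=\epsilon_0+\epsilon_1+\epsilon_2$.

## 4. Algorithm Design

The algorithm first surveys the arms to estimate $\mathcal Y$. It then chooses a target point and steers toward it. Throughout, $\Lambda=100\ln(NT)$, and $\hat v_i(n)$ is the mean of the first $n$ outcomes of arm $i$.

### 4.1 Surveying the Reachable Set

Set $\epsilon=3\sqrt{d\Lambda^5}\,\epsilon_*$. If $\epsilon>1/8$, any fair schedule meets our bounds, so assume $\epsilon\le1/8$.

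Put $r_\ell=2^{-\ell}\sqrt\Lambda$, and let $J$ be the least integer with $r_J\le\epsilon$. Then $r_J>\epsilon/2$ and $J\le\Lambda$. For $1\le\ell\le J$, define
$$\pi_\ell=\min\Big\{1,\frac{d\Lambda J^2r_\ell^2}{m\epsilon^2}\Big\}.$$
Draw independent uniform variables $U_i\in[0,1]$. Arm $i$ *belongs to level* $\ell$ if $U_i\le\pi_\ell$. It requests $s_i=4^\ell$ pulls, where $\ell$ is its highest level, and $s_i=0$ if it belongs to none. Thus many arms are measured roughly and few are measured precisely.

Let
$$S=\frac{2d\Lambda^5N}{m\epsilon^2},\qquad t_0=\big\lceil\max\{4^J,S/m\}\big\rceil .$$
If $\sum_i s_i>S$, play any fair schedule. Otherwise, choose integers with
$$s_i\le n_i^0\le\max\{s_i,\lceil mt_0/N\rceil\},\qquad \sum_i n_i^0=mt_0,$$
and realize these counts in the first $t_0$ rounds by Lemma 1(a).

Let $\Theta$ be an $\epsilon$-net of the unit sphere of size at most $(3/\epsilon)^d$. Let $\mathcal C$ be a grid of $[-1,1]$ with at most $3/\epsilon$ points, spacing at most $\epsilon$, and both endpoints. For $(\theta,c)\in\Theta\times\mathcal C$, set $E_{i,0}=0$ and
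$$E_{i,\ell}=\big(\langle\theta,\hat v_i(4^\ell)\rangle-3r_\ell-c\big)_+,\qquad 
\hat H(\theta,c)=\frac1m\sum_{\ell=1}^J\sum_{i:\,U_i\le\pi_\ell}\frac{E_{i,\ell}-E_{i,\ell-1}}{\pi_\ell}.$$
Define $\hat h$ by (3), with $\hat H$ in place of $H$ and the minimum taken over $\mathcal C$. Our estimate of the reachable set is
$$\hat{\mathcal Y}=\{y\in\mathcal K:\langle\theta,y\rangle\le\hat h(\theta)+C_1\epsilon\ \text{ for all }\theta\in\Theta\},$$
where $C_1$ is the absolute constant of Lemma 2.

### 4.2 Steering

Steering starts after $t_0\le T/8$ rounds with counts $n^0$. Its input is an upper semicontinuous quasi-concave function $g:\mathcal K\to[-\infty,\infty)$. Let $T'=T-t_0$, and let $y^0$ be the sum of the outcomes so far divided by $mT$. The fair allocations that remain possible, and their rates for the remaining rounds, are
$$P^0=\{x\in P:n_i^0\le Tx_i\le n_i^0+T'\ \ \forall i\},\qquad P'=(TP^0-n^0)/T'.$$

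In round $t$, choose $x(t)\in P'$ and $\tilde v_i(t)\in\mathcal K$ to maximize $g(y(t))$, where
$$y(t)=y^0+\frac{T'}{mT}\sum_i x_i(t)\tilde v_i(t),\qquad \|\tilde v_i(t)-\hat v_i(n_i)\|\le\sqrt{\Lambda/n_i}.$$
Here $n_i$ is the current count, and $\tilde v_i(t)$ is unrestricted in $\mathcal K$ when $n_i=0$.

Then pull a random $m$-set with marginals $x(t)$ (Gandhi et al., 2006). If that set would make (1) impossible, discard it and finish with any fair completion. We call this last rule the *safeguard*.

### 4.3 The Selection Algorithm

> **Algorithm 1: Survey and Steer**
> 1. If $f$ is quasi-concave, steer with $g=f$ and $t_0=0$, and stop.
> 2. Otherwise, run the survey and compute $\hat{\mathcal Y}$.
> 3. Choose $y^\circ\in\arg\max_{\hat{\mathcal Y}}f$, or any point of $\mathcal K$ if $\hat{\mathcal Y}$ is empty.
> 4. Steer with $g(y)=-\|y-y^\circ\|$.

Our guarantees are statistical. The net is exponential in $d$, and Step 3 is a non-concave maximization.

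## 5. Theoretical Results

We first state the classification. We then prove the upper bounds in Sections 5.1 and 5.2 and the lower bounds in Sections 5.3 and 5.4.

**Theorem 1.** *There is an absolute constant $C$ such that the following holds. For every $L$-Lipschitz $f$, there is $c_f>0$, depending only on $f$ and $\mathcal K$, for which under (2):*

1. *If $f$ is constant, then $\mathcal R(f)=0$.*
2. *If $f$ is quasi-concave and not constant, then*
$$c_f\sqrt{mNT}\le\mathcal R(f)\le CL\sqrt{mNT\ln(NT)}.$$
3. *If $f$ is not quasi-concave, then*
$$\frac{c_f}{\ln^{3/2}N}\,mT\epsilon_*\le\mathcal R(f)\le CL\sqrt d\,\ln^{5/2}(NT)\,mT\epsilon_*,$$
*where the lower bound assumes $N\xi/m\le c_f$.*

*Algorithm 1 is fair and attains the upper bounds.*

The main special cases of part 3 are listed below.

| Constraints | Order of $mT\epsilon_*$ |
|---|---|
| None | $\sqrt{mNT}+(mN)^{1/3}T^{2/3}+mT^{2/3}$ |
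| Lower quotas only, $m=1$ | $\min\{N^{1/3}T^{2/3},\sqrt{T/\xi}\}$ |
| Lower quotas only, $m\ge2$ | the same as with no constraints |
| Both quotas, $\zeta\ge N\xi/m>0$, large $T$ | $m\sqrt{T/\xi}$ |

Below, $C$ denotes absolute constants, and "w.h.p." means with probability at least $1-C/(NT)$. We may draw each arm's outcomes in advance, so that its $n$-th pull reveals its $n$-th outcome.

We use the following inequality of Pinelis (1994). If a Euclidean martingale $M_n$ starts at zero and has increments of norm at most $b$, then $\Pr[\|M_n\|\ge r]\le2e^{-r^2/(2nb^2)}$. Consequently, the event
$$\mathcal E=\big\{\|\hat v_i(n)-v_i\|\le\sqrt{\Lambda/n}\ \text{ for all }i\text{ and }1\le n\le T\big\}$$
holds w.h.p.

### 5.1 Survey Analysis

**Lemma 2.** *W.h.p., $\sum_i s_i\le S$ and $|\hat h-h|\le C_1\epsilon$ on $\Theta$. In that case, $\mathcal Y\subseteq\hat{\mathcal Y}$ and every point of $\hat{\mathcal Y}$ is within $C\epsilon$ of $\mathcal Y$.*

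*Proof.* The expected size of level $\ell$ is at most $Nd\Lambda J^2r_\ell^2/(m\epsilon^2)$, a quantity that exceeds $4\Lambda$. By Chernoff's bound, w.h.p. no level has more than twice this many arms. Multiplying by $4^\ell$ and summing gives $\sum_i s_i\le S$.

Condition on outcome sequences satisfying $\mathcal E$. They are independent of the $U_i$. Fix $(\theta,c)$ and put $z_i=\langle\theta,v_i\rangle-c$. Then
$$(z_i-4r_\ell)_+\le E_{i,\ell}\le(z_i-2r_\ell)_+ . \tag{4}$$
Since $r_{\ell-1}=2r_\ell$, the increments $D_{i,\ell}=E_{i,\ell}-E_{i,\ell-1}$ lie in $[0,6r_\ell]$. For $\ell=1$, this follows from $E_{i,1}\le2\le6r_1$.

Let $X$ be a sum of independent variables in $[0,b]$. Bernstein's inequality gives, for $\lambda\in(0,1]$,
$$|X-\mathbb EX|\le\lambda\,\mathbb EX+2bd\Lambda/\lambda$$
with probability at least $1-2e^{-d\Lambda}$. Apply this to each level with $\pi_\ell<1$, taking $b=6r_\ell/(m\pi_\ell)$ and $\lambda_\ell=\epsilon/(6Jr_\ell)\le1$. The additive term equals $72\epsilon/J$. Levels with $\pi_\ell=1$ have no sampling error.

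We have $\sum_\ell\lambda_\ell D_{i,\ell}\le\min\{\epsilon,E_{i,J}\}$. A union bound therefore shows that w.h.p., for all $(\theta,c)\in\Theta\times\mathcal C$,
$$\Big|\hat H(\theta,c)-\frac1m\sum_iE_{i,J}\Big|\le\frac1m\sum_i\min\{\epsilon,E_{i,J}\}+72\epsilon.$$
By (4) and $\epsilon/2<r_J\le\epsilon$, both numbers $E_{i,J}\pm\min\{\epsilon,E_{i,J}\}$ lie in $[(z_i-5\epsilon)_+,(z_i)_+]$. Hence
$$H(\theta,c+5\epsilon)-72\epsilon\le\hat H(\theta,c)\le H(\theta,c)+72\epsilon. \tag{5}$$

The first term of (3) is therefore estimated within $\xi(5N/m+72)\epsilon\le C\epsilon$. For the second term, the left side of (5) shows that the estimated minimum is at least the true one minus $(5k/m+72)\epsilon$. Rounding a true minimizer up to the grid shows that it is at most the true one plus $(k/m+72)\epsilon$. This proves $|\hat h-h|\le C_1\epsilon$, and hence $\mathcal Y\subseteq\hat{\mathcal Y}$.

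Finally, $\operatorname{dist}(y,\mathcal Y)=\max_{\|\theta\|=1}(\langle\theta,y\rangle-h(\theta))_+$. For $y\in\hat{\mathcal Y}$, this is at most $(2C_1+2)\epsilon$. □

The next lemma shows that every fair allocation stays almost attainable after the survey.

**Lemma 3.** *We have $t_0\le T/8$, and the survey has a fair completion. Every $x\in P$ is within $\ell_1$-distance $6m\epsilon_*$ of $P^0$.*

*Proof.* The choice of $\epsilon$ gives $4^J\le\epsilon_*^{-2}$, $S\le N/(m\epsilon_*^2)$ and $t_0\le A/\epsilon_*^2$. From $\epsilon_*\ge\epsilon_1$ and $\epsilon_*\ge\epsilon_2$, we obtain
$$\big(4^J\le q\ \text{ or }\ S\le\epsilon_*mT\big)\quad\text{and}\quad\big(t_0\le\rho T\ \text{ or }\ t_0\le\epsilon_*T\big).$$
In particular, $t_0\le T/8$ and $(t_0/T-\zeta)_+\le\epsilon_*$.

We also have $\sum_i(n_i^0-q)_+\le\epsilon_*mT$. This is immediate if $t_0\le\epsilon_*T$. If $t_0\le\rho T$, then $\lceil mt_0/N\rceil\le q$, so the sum equals $\sum_i(s_i-q)_+$, and the first pair of alternatives applies.

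The set $P^0$ is the intersection of $\{\sum_i x_i=m\}$ with the box whose endpoints are
$$l_i=\max\{q,n_i^0\}/T\le\tfrac18,\qquad u_i=\min\{u,n_i^0+T'\}/T\ge\tfrac78.$$
Since $\sum_i l_i\le m/4$ and $\sum_i u_i\ge m$, the set $TP^0$ has an integer point. This gives a fair completion.

Now clip $x\in P$ to the box. The upward changes total at most $m\epsilon_*$. At most $2m$ coordinates move down, each by at most $(t_0/T-\zeta)_+$. Restoring the sum within the box at most doubles the total change. □

### 5.2 Steering Analysis

**Lemma 4.** *Steering is fair. W.h.p., $\bar y$ is within $C\sqrt\Lambda\,\epsilon_0$ of a point $\tilde y\in\mathcal K$ with*
$$g(\tilde y)\ge\max_{x\in P'}g\Big(y^0+\frac{T'}{mT}\sum_i x_iv_i\Big).$$

*Proof.* A fair completion exists initially, and the safeguard preserves this property.

First consider the run without the safeguard. On $\mathcal E$ the true means are admissible choices, so every $y(t)$ satisfies the displayed inequality. By quasi-concavity, so does their average $\tilde y$. Moreover,
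$$mT(\bar y-\tilde y)=\sum_{t>t_0}\sum_i\big[Y_i(Z_i-v_i)+Y_i(v_i-\tilde v_i)+(Y_i-x_i)\tilde v_i\big].$$
On $\mathcal E$, the first two parts have norms at most $2\sum_i\sqrt{\Lambda n_i(T)}$ and $\sum_i(2+4\sqrt{\Lambda n_i(T)})$. The third is a martingale with increments at most $2m$, so w.h.p. its norm is at most $m\sqrt{\Lambda T}$. By Cauchy–Schwarz, the total is at most $C\sqrt{\Lambda mNT}$.

It remains to show that the safeguard acts late. Every pull probability satisfies $(q-n_i^0)_+/T'\le x_i(t)\le(u-n_i^0)/T'$. Comparison with binomial variables shows that w.h.p., for all $i$ and all $t=T-\tau\ge t_0$,
$$u-n_i(t)\ge\frac{3\tau}4-\sqrt{\Lambda T},\qquad q-n_i(t)\le\frac{m\tau}{7N}+\sqrt{\Lambda q}.$$
Lemma 1(b) therefore applies whenever $\tau\ge\tau_0=2\sqrt{\Lambda NT/m}$. The safeguard changes at most the last $\tau_0+1$ rounds, which moves $\bar y$ by at most $2(\tau_0+1)/T\le C\sqrt\Lambda\,\epsilon_0$. □

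Taking $g=f$ and $t_0=0$ proves the upper bound in part 2 of Theorem 1. The failure event contributes only $O(L)$ to the regret.

For part 3, Lemmas 2 and 3 show that $y^\circ$ is within $C\epsilon$ of $\frac1m\sum_i x_iv_i$ for some $x\in P^0$. On $\mathcal E$, we also have $\|y^0-\frac1{mT}\sum_i n_i^0v_i\|\le\sqrt\Lambda\,\epsilon_0$. Lemma 4 now gives, w.h.p.,
$$\mathcal Y\subseteq\hat{\mathcal Y}\quad\text{and}\quad\|\bar y-y^\circ\|\le C\epsilon. \tag{6}$$
Since $f(y^\circ)\ge\max_{\mathcal Y}f$, the upper bound follows. Note that (6) holds for any rule that selects $y^\circ\in\hat{\mathcal Y}$.

### 5.3 A Lower Bound for Every Nonconstant Objective

All our hard instances have outcomes on one line. We identify that line with $\mathbb R$ by arc length, and also write $f$ for its restriction. The next proof adapts the standard argument of Auer et al. (2002).

**Lemma 5.** *If $f$ is not constant, then $\mathcal R(f)\ge c_f\sqrt{mNT}$.*

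*Proof.* A Lipschitz function on a line is the integral of its derivative. Hence some line has a point $s_0$ in the interior of $\mathcal K$ with $f'(s_0)=\kappa>0$. Choose $\sigma>0$ such that $[s_0-\sigma,s_0+\sigma]\subseteq\mathcal K$ and the error of the linear approximation there is at most $\kappa|s-s_0|/200$.

Let $W_i$ be independent Bernoulli$(m/N)$ variables and let $\delta=\epsilon_0/8$. Arm $i$ returns $s_0\pm\sigma$, with mean $s_0+\sigma\delta W_i$.

Put $\bar n_i=\mathbb E[n_i(T)\mid W_i=0]$, so that $\sum_i\bar n_i\le2mT$. One sample contributes relative entropy at most $\delta^2$. The chain rule and Pinsker's inequality give $\mathbb E[n_i(T)\mid W_i=1]\le\bar n_i+T\delta\sqrt{\bar n_i/2}$. Therefore
$$\mathbb E\sum_iW_in_i(T)\le\frac mN\big(2mT+T\delta\sqrt{NmT}\big)\le\frac{mT}4.$$

Let $G=\sum_iW_i$. The best fair allocation has $\sum_iW_ix_i\ge w\min\{k,G\}\ge\frac34\min\{m,G\}$. Also, $\mathbb E\min\{m,G\}=m-\frac12\mathbb E|G-m|\ge m/2$. The expected gap for the linearized objective is thus at least $\kappa\sigma\delta/8$.

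The two linearization errors total at most $\frac\kappa{200}(2\sigma\delta+\sigma/\sqrt{mT})\le\kappa\sigma\delta/50$ in expectation. Multiplying the remaining gap by $mT$ proves the lemma. □

### 5.4 A Lower Bound without Quasi-Concavity

We place the two ends of the reachable set on opposite sides of a valley of $f$. The algorithm must abandon one end before it can tell which end is better.

**Lemma 6.** *If $f$ is not quasi-concave, there are a line, points $a<b$ on it, and $\kappa,\sigma>0$ such that $[a-5\sigma,b+5\sigma]\subseteq\mathcal K$, $b-a\ge10\sigma$, $f(a)=f(b)=\lambda$, and*
$$f(s)\le\lambda-\kappa\min\{s-a,b-s\}\ \text{ on }[a,b],\qquad f(s)\ge\lambda+\kappa(s-b)\ \text{ on }[b,b+5\sigma].$$

*Proof.* By continuity, there are collinear interior points $s_1<s_2<s_3$ with $f(s_2)<\min\{f(s_1),f(s_3)\}$. A Lipschitz function on an interval maps the set where its derivative is zero or undefined to a null set. Choose $\lambda$ strictly between these two values and outside that null set.

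Let $a$ and $b$ be the nearest points to the left and right of $s_2$ at which $f=\lambda$. Then $f<\lambda$ on $(a,b)$ and $f'(a)<0<f'(b)$. These derivatives give the required inequalities near $a$ and $b$. Compactness gives the first inequality on the rest of $[a,b]$. □

**A testing problem.** We use Lemma 1 of Cai and Low (2011), together with Bernstein's $\Theta(1/M)$ error for approximating $|x|$ by polynomials of degree $M$. For each even $M\ge2$, they give symmetric probability measures $\nu_0,\nu_1$ on $[-1,1]$ with equal moments up to order $M$ and
$$e_1-e_0\ge c/M,\qquad\text{where }e_\omega=\int W_+\,d\nu_\omega(W)$$
and $c>0$ is absolute.

Let $m_0\ge5$ be a large constant depending on $f$.

- If $m\ge m_0$, use these measures with $M=2\lceil\ln m\rceil$, and set $R=\lfloor m/5\rfloor$.
- If $m<m_0$, let $\nu_\omega$ be the point mass at $\omega$, and set $M=0$ and $R=1$.

Take $R$ blocks of $\lfloor N/(2R)\rfloor$ arms, and a uniformly random hypothesis $\omega\in\{0,1\}$. Independently in each block, one uniformly chosen *special* arm receives $W_i\sim\nu_\omega$. All other arms have $W_i=0$. Arm $i$ produces independent signs $X_{i,1},X_{i,2},\ldots$ with mean $\delta W_i$, where $\delta\le1/10$. Put $c_1=10^{-5}$ and $n_*=\lfloor c_1/(\delta^2\ln N)\rfloor$.

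**Lemma 7.** *Suppose that an adaptive test, on every outcome sequence, reads more than $n_*$ signs from at most $N/(1000m)$ arms. Then it guesses $\omega$ incorrectly with probability at least $0.46$.*

*Proof.* Define a *modified run* by replacing every sign of a special arm after its first $n_*$ with an independent fair sign.

We first compare the real and modified runs under a fixed $\omega$. The likelihood ratio for arm $i$ being special, given its first $n_*$ signs, is
$$\ell_i^\omega=\int\prod_{s\le n_*}(1+\delta WX_{i,s})\,d\nu_\omega(W).$$
With probability at least $0.99$, all arms satisfy $|\sum_{s\le n_*}X_{i,s}|\le n_*\delta+\sqrt{8n_*\ln N}$. The logarithm of each product is then at most $2c_1+\sqrt{8c_1}<\ln2$ in absolute value.

Given such initial signs, each arm is therefore special with probability at most $4/\lfloor N/(2R)\rfloor\le16m/N$. Conditional on all initial signs, the modified run is independent of the special positions. It reads beyond the first $n_*$ signs of some special arm with probability at most $0.01+0.016$. Unless it does so, the two runs coincide.

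We next compare the modified runs under the two hypotheses. Expand the product in $\ell_i^\omega$. Distinct monomials in fair signs are orthonormal, and terms of degree at most $M$ cancel. Hence
$$\|\ell_i^1-\ell_i^0\|_2^2\le4\sum_{p>M}\binom{n_*}p\delta^{2p}\le8c_1^{M+1}.$$
Even if the special positions are revealed, the two modified experiments are within total variation distance $R\sqrt{2c_1^{M+1}}\le0.01$.

The outputs of the real test under the two hypotheses are thus within distance $0.07$. Its error probability is at least $(1-0.07)/2$. □

**The bandit instance.** Let $j=\lfloor2m/3\rfloor$ and divide the arms into four groups.

| Group | Arms | Outcome |
|---|---|---|
| $G_1$ | $j$ arms | $a'-\sigma$ |
| $G_2$ | all arms not listed elsewhere | $a'$ |
| $G_3$ | the arms of the testing problem | $b'+\sigma X_{i,s}$ |
| $G_4$ | $j$ arms | $b'+\sigma$ |

Both $G_2$ and the non-special part of $G_3$ contain at least $k$ arms. Also, $k-j>m/5$. Put $w'=w\min\{1,k-j\}\ge1/7$ and
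$$\eta=\frac{\sigma\delta w'R}{2m}(e_1+e_0),\qquad \gamma=\frac{\sigma\delta w'R}{2m}(e_1-e_0).$$
Then $\eta,\gamma\le\sigma\delta$ and $\gamma\ge c_f\delta/\ln N$.

Call the means obtained by setting every $W_i=0$ the *base means*. The lowest reachable average puts $G_1$ at its upper quota and $G_3\cup G_4$ at its lower quota. The highest puts $G_4$ at its upper quota and $G_1\cup G_2$ at its lower quota. We choose $a',b'$ so that these averages are $a$ and $b-\eta$:
$$a'+\frac{\xi|G_3\cup G_4|}m(b'-a')-\frac{\sigma wj}m=a,\qquad 
b'-\frac{\xi|G_1\cup G_2|}m(b'-a')+\frac{\sigma wj}m=b-\eta.$$
Subtracting the equations shows that the solution has $0<b'-a'\le3$. If $N\xi/m\le\sigma/3$, it follows that $|a'-a|,|b'-b|\le3\sigma$. All outcomes then lie in $\mathcal K$, and $b'-a'\ge4\sigma$.

For the actual means, the reachable set is $[y_-,y_+]$, where
$$y_-=a+\frac{\sigma\delta\xi}m\sum_iW_i,\qquad y_+=b-\eta+\frac{\sigma\delta}m\sum_i\big(\xi W_i+w'(W_i)_+\big).$$
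Put $\iota=\kappa/(8L)\le1/8$. With probability at least $0.99$,
$$|y_--a|\le\iota\gamma,\qquad |y_+-b-(2\omega-1)\gamma|\le\iota\gamma. \tag{7}$$
For $m\ge m_0$, this follows from Chebyshev's inequality: the sums have standard deviation at most $\sqrt R$, whereas $R(e_1-e_0)\ge cR/M$. For $m<m_0$, it holds deterministically once $\xi\le\iota/14$.

**Lemma 8.** *Every fair algorithm yields a test for $\omega$ whose sample counts $n_i$ always satisfy*
$$\sum_{G_3}(n_i-q)_+\le2\delta mT,\qquad \sum_{G_3}n_i\le4(\rho+\delta)mT,\qquad \max_{G_3}n_i\le28(\rho+\delta)T. \tag{8}$$
*Let $s=\frac1{mT}\sum_i n_i(T)v_i$. If (7) holds and the test is wrong, then $\max_{\mathcal Y}f-f(s)\ge\kappa\gamma/2$.*

*Proof.* Define two nondecreasing quantities, which measure irreversible movement away from the lower and upper ends:
$$\Delta_-(t)=\sum_{G_1}(t-n_i(t)-\zeta T)_++\sum_{G_3\cup G_4}(n_i(t)-q)_+,$$
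$$\Delta_+(t)=\sum_{G_4}(t-n_i(t)-\zeta T)_++\sum_{G_1\cup G_2}(n_i(t)-q)_+.$$
Let $B=2\delta mT$. We have $\Delta_-(T)+\Delta_+(T)\ge mT-Nq>2B$. So there is a first round $\tau+1$ whose action pushes one of them above $B$. The test stops before reading that round's outcomes. It answers $1$ if $\Delta_-(\tau+1)>B$, and $0$ otherwise.

*Sample counts.* The first bound in (8) follows from $\Delta_-(\tau)\le B$. Adding the two bounds $\Delta_\pm(\tau)\le B$ gives both
$$m\tau\le Nq+2B \tag{9}$$
and
$$(2j-m)\tau+\sum_{G_3}n_i(\tau)\le\sum_{G_1\cup G_4}(\tau-n_i(\tau))\le2j\zeta T+2B. \tag{10}$$
For $m\ge2$ we have $2j\ge m$, so (9) and (10) give the second bound. For $m=1$, it follows from (9) and $N\xi\le2\zeta$.

If $m<8$, the second bound implies the third. If $m\ge8$, then $2j-m\ge m/6$, and (9) and (10) give $\tau\le24(\rho+\delta)T$. This implies the third bound because $n_i(\tau)\le\tau$.

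*Cost of an error.* Let $s^0$ be defined like $s$, but with the base means, so that $|s-s^0|\le\sigma\delta$. Compare the final counts with the lowest fair allocation after subtracting $a'$ from every base mean. Each missing pull of $G_1$ and each extra pull of $G_3\cup G_4$ raises the total by at least $\sigma$. The symmetric argument applies at the upper end. Thus
$$\sigma\Delta_-(T)\le mT(s^0-a),\qquad \sigma\Delta_+(T)\le mT(b-\eta-s^0). \tag{11}$$

Suppose that (7) holds and $\max_{\mathcal Y}f-f(s)<\kappa\gamma/2$.

If $\omega=1$, then $f(y_+)\ge\lambda+\frac78\kappa\gamma$, while $f\le\lambda+\frac18\kappa\gamma$ on $[y_-,b]$. Hence $s>b$, and (11) gives $\Delta_+(T)\le B$.

If $\omega=0$, then $f(y_-)\ge\lambda-\frac18\kappa\gamma$, while $f\le\lambda-\frac78\kappa\gamma$ on $[a+\gamma,y_+]$. Hence $s<a+\gamma$, and (11) gives $\Delta_-(T)\le B$.

In either case the test is correct. □

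We now finish the proof of Theorem 1. Let $\bar\epsilon=\max\{\epsilon_1,\epsilon_2\}\le2$ and $\delta=c_2\bar\epsilon/\sqrt{\ln N}$. For a small absolute constant $c_2$, we have $\delta\le\min\{\bar\epsilon,1/10\}$ and $n_*\ge10^5/\bar\epsilon^2$. We use (8) to count the arms that the test reads more than $n_*$ times.

- If $\bar\epsilon=\epsilon_1$, then $q\le\bar\epsilon^{-2}\le n_*/2$ and $\bar\epsilon^3T\le N/m^2$. By the first bound, there are at most $4\delta mT/n_*\le4N/(10^5m)$ such arms.
- If $\bar\epsilon=\epsilon_2$, then $(\rho+\delta)T\le2A/\bar\epsilon^2$. When $N\ge m^2$, the second bound allows at most $8mA/10^5\le16N/(10^5m)$ such arms. When $N<m^2$, the third bound is at most $112/\bar\epsilon^2<n_*$, so there are none.

Lemma 7 applies in every case. With probability at least $0.45$, the test is wrong and (7) holds. Since $mT(\bar y-s)$ is a martingale sum of variance at most $mT$, Lemma 8 yields
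$$\mathcal R(f)\ge0.2\,\kappa\gamma\,mT-L\sqrt{mT}\ge\frac{c_f\,mT\bar\epsilon}{\ln^{3/2}N}-L\sqrt{mT}.$$
By Lemma 5, both $L\sqrt{mT}$ and $mT\epsilon_0$ are at most an $f$-dependent multiple of $\mathcal R(f)$. After decreasing $c_f$, the lower bound in part 3 follows. This completes the proof of Theorem 1. □

### 5.5 Connection with Previous Results

For concave objectives, part 2 has the same order as the bound of Chen et al. (2025), and the quotas hold exactly at time $T$. It also covers ratios such as reward per unit of energy.

Chen et al. allow fewer than $m$ pulls in a round. Suppose that $\mathcal K=[0,d^{-1/2}]^d$, that $f$ is nondecreasing, and that only lower quotas are imposed. An algorithm can then fill its unused slots and ignore the extra observations without lowering its value. The benchmark is also unchanged, so Theorem 1 holds in that model too.

For example, let $f(y)=U(y_1)+U(y_2)$ with an increasing S-shaped utility $U$. Strict convexity near zero gives $f(s,0)=f(0,s)>f(s/2,s/2)$ for small $s$, so part 3 applies.

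## 6. Extensions to General Action Sets and Knapsack Constraints

### 6.1 Which Fairness Constraints Replace Concavity?

Let $\mathcal A\subseteq\{0,1\}^N$ be any action set and let $Q=\operatorname{conv}\mathcal A$. Let $P\subseteq Q$ be any compact convex set with at least two points. Since $TP$ may contain no integer point, fairness now means that $n(T)$ is always within $\ell_\infty$-distance $2N+2$ of $TP$.

Outcomes lie in the unit ball, $f$ is Lipschitz on $\mathbb R^d$, and the regret is
$$T\Big(\max_{x\in P}f\big(\textstyle\sum_i x_iv_i\big)-\mathbb E f\big(\tfrac1T\sum_{t,i}Y_i(t)Z_i(t)\big)\Big).$$
Constants in this subsection may depend on $\mathcal A$, $P$ and $L$.

Describe $Q$ by finitely many affine inequalities $g\ge0$. Call an inequality *binding* if $g$ vanishes somewhere on $P$. Call an action *neutral* if every binding $g$ vanishes at it. An arm $i$ is *used* if $x_i>0$ for some $x\in P$.

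**Theorem 2.** *If every used arm belongs to a neutral action, then every Lipschitz objective admits regret $O(\sqrt T)$. Otherwise, every Lipschitz objective admits regret $O(T^{2/3})$, and some fixed Lipschitz objective forces regret $\Omega(T^{2/3})$.*

*Proof.* By Carathéodory's theorem and rounding, any $x\in Q$ can be played for $t$ rounds with counts within $N+1$ of $tx$.

Suppose the condition holds, and let $z$ be the average of the neutral actions. Binding inequalities vanish at $z$. The others are bounded away from zero on $P$. Hence there is $\alpha_0\in(0,1)$ such that
$$\frac{x-\alpha z}{1-\alpha}\in Q\qquad\text{for all }x\in P,\ 0\le\alpha\le\alpha_0.$$
Play all neutral actions equally often for a total of $\alpha T=\alpha_0T-O(1)$ rounds. This estimates every used mean with expected error $O(T^{-1/2})$. Choose an empirically optimal $\hat x\in P$ and finish by playing $(\hat x-\alpha z)/(1-\alpha)$. The final counts are within $N+1$ of $T\hat x$, and the regret is $O(\sqrt T)$.

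In general, choose a point of $P$ that is positive on every used arm and play it for $\lceil T^{2/3}\rceil$ rounds. Then play an empirically optimal point of $P$. This is fair by convexity and has regret $O(T^{2/3})$.

For the lower bound, let $i$ be a used arm that belongs to no neutral action. We choose distinct points $p^1,\ldots,p^r\in P$ with $r\ge2$.

- If $x_i>0$ throughout $P$, choose them so that every binding inequality vanishes at one of them.
- Otherwise, choose two points with $p_i^1=0<p_i^2$, and use only the inequality $g(x)=x_i\ge0$ below.

In both cases, each pull of $i$ adds at least a positive constant to one of finitely many nondecreasing sums $\sum_t g(Y(t))$. Each of these functions $g$ vanishes at some $p^l$.

Let $n_*=\lceil T^{2/3}\rceil$. Once arm $i$ has been pulled $n_*$ times, there is therefore an index $l$ for which
$$\|n(T)/T-p^l\|_1\ge cT^{-1/3}, \tag{12}$$
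whatever is played afterwards. If the run ends with fewer pulls of $i$, then (12) holds for some $l$ because $r\ge2$. In either case, such an index is determined by the algorithm's randomness and the first $n_*$ outcomes of arm $i$, provided all other outcomes are deterministic.

Up to a common scaling, let arm $j\ne i$ return $(\mathbf e_j,0)\in\mathbb R^{N+1}$. Let arm $i$ return $(\mathbf e_i,X)$, where $X$ is a random sign with mean $\mu$.

Let $I_l$ be the union of the intervals $(2^{-n-1},2^{-n})$ over positive integers $n\equiv l \pmod r$. Put $\psi_l(\mu)=\operatorname{dist}(\mu,\mathbb R\setminus I_l)$. Set $\phi_1=0$ and $\phi_l(s)=(\psi_l-\psi_1)(s/p_i^l)$ for $l\ge2$. Define
$$f(x,s)=\max_l\big\{\phi_l(s)-K\|x-p^l\|_1\big\},\qquad K=1+\max_{l\ge2}\frac2{p_i^l}.$$
At $s=x_i\mu$, the $l$-th term is at most $\psi_l(\mu)-\psi_1(\mu)-\|x-p^l\|_1$, with equality at $x=p^l$.

Choose $\mu_l=\Theta(T^{-1/3})$ at the midpoint of an interval of $I_l$. Then $\psi_l(\mu_l)=\mu_l/3$, and the other $\psi_{l'}$ vanish there. Under $\mu_l$, an allocation $x$ thus loses at least $\min\{\mu_l/3,\|x-p^l\|_1\}$.

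Under $\mu=0$, some fixed $l$ is the index in (12) with probability at least $1/r$. By Cauchy–Schwarz applied to the likelihood ratio of $n_*$ signs, the same event has probability at least $r^{-2}(1-\mu_l^2)^{n_*}=\Omega(1)$ under $\mu_l$. Outcome noise changes the regret by $O(\sqrt T)$, so the regret is $\Omega(T^{2/3})$. □

We now specialize to the constraints of Li et al. (2019) and Chen et al. (2025), with arms always available.

**Corollary 1.** *Allow at most $m\le N$ pulls per round, with minimum fractions $\xi_i\in[0,1)$ and $\sum_i\xi_i<m$. Let $I=\{i:1+\sum_{j\ne i}\xi_j\le m\}$. Every Lipschitz objective, in every dimension, admits $O(\sqrt T)$ regret if and only if*
$$\min_i\xi_i>0\quad\text{and}\quad\big(|I|<m\ \text{ or }\ m=N\big).$$
*For a common fraction $\xi$ and $m<N$, the condition is $\xi>(m-1)/(N-1)$.*

*Proof.* Every arm is used. The inequality $x_i\ge0$ is binding exactly when $\xi_i=0$, and $x_i\le1$ is binding exactly when $i\in I$. The inequality $\sum_i x_i\le m$ is always binding.

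The neutral actions are therefore the $m$-sets that contain $I$ and contain no arm with zero quota. They cover all arms exactly under the stated condition. For a common fraction, $I$ is empty if $1+(N-1)\xi>m$, and contains all arms otherwise. □

### 6.2 Knapsack Constraints

Return to the model of Section 3 and let some outcome coordinates record resource consumption. Budgets then require $\bar y$ to lie in a known closed set $\mathcal S\subseteq\mathcal K$.

**Theorem 3.** *Suppose that $\mathcal Y\cap\mathcal S\ne\emptyset$. There is a fair algorithm for which, w.h.p.,*
$$\max_{\mathcal Y\cap\mathcal S}f-f(\bar y)\le CL\epsilon,\qquad \operatorname{dist}(\bar y,\mathcal S)\le C\epsilon,$$
*where $\epsilon=3\sqrt{d\Lambda^5}\,\epsilon_*$. If $f$ is quasi-concave and $\mathcal S$ is convex, then $\epsilon$ can be replaced by $\sqrt\Lambda\,\epsilon_0$.*

*Proof.* Run the survey, choose $y^\circ$ to maximize $f$ over $\hat{\mathcal Y}\cap\mathcal S$, and apply (6). For the last claim, apply Lemma 4 with $t_0=0$ to the function equal to $f$ on $\mathcal S$ and $-\infty$ elsewhere. □

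## 7. Conclusions and Future Works

We have classified Lipschitz objectives by their minimax regret in the fair combinatorial MAB, and identified the constraints under which every objective is learnable at rate $\sqrt T$. The extra regret of a non-quasi-concave objective comes from having to choose between distant targets early. Quotas remove the $T^{2/3}$ term when they let the learner postpone that choice while it collects data.

Several questions remain open. Theorem 1 leaves logarithmic gaps and does not determine the dependence on $d$. Its sharp dependence on the parameters is proved for uniform quotas, and its third lower bound requires a small total quota. A classification of individual non-monotone objectives when pulls may be skipped is also open.
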